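# The Least Performance Envelope Compatible with Equal Per-Axis Rate Limits in Spacecraft Attitude Kinematics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how tight a prescribed performance envelope can be when a spacecraft is steered to a fixed attitude, every body rate is limited by the same constant $\Omega$, and one envelope bounds the three vector components of the error quaternion. Firstly, for the kinematic model, we prove that the envelopes achievable from every initial attitude have a pointwise least element. It consists of two sinusoidal arcs and vanishes at $4\pi/(3\sqrt3\,\Omega)$. An explicit pair of constant-rate rotations meets it from any attitude, and from a half-turn about a body axis no controller gets below it at any instant. This gives the exact worst-case limit of envelope-modification schemes such as Compatible Performance Control. Subsequently, for the same model, we characterize the locally Lipschitz envelopes that are controlled invariant, as a barrier design with a preassigned envelope requires. Invariance costs nothing exactly when the initial error bound is at most $1/\sqrt3$, and for arbitrary initial attitudes it lengthens the recovery by a factor of about $1.91$. Finally, for a spacecraft that starts at rest with a torque margin and exact measurements, a relay law attains the least envelope up to an explicit delay under unknown time-varying inertia and bounded disturbances.

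## I. INTRODUCTION

Attitude controllers are often required to keep each body rate below a limit while the error follows a prescribed transient. The two requirements compete, since a rate-limited spacecraft cannot follow an envelope that closes too quickly. This paper asks exactly which envelopes it can follow.

For the performance requirement, the standard tool is prescribed performance control (PPC) [1], which was combined with angular velocity constraints in [2]. Lei, Meng, Zhu, Wang and Wang [3] pointed out that this combination can be contradictory. Their Compatible Performance Control (CPC) scheme detects the contradiction with a barrier test on each quaternion component, and then widens the envelope temporarily. Other widening mechanisms appear in [4]–[6]. Nevertheless, these designs do not determine how much widening is unavoidable.

For the feasibility of a preassigned envelope, Das and Jagtap [7] give sufficient conditions for Euler–Lagrange systems. Dong, Guo and Berger [8] give sufficient conditions for multivariable systems and an exact input threshold for a scalar braking problem. These results do not give a necessary and sufficient condition for attitude kinematics, where the axes are coupled.

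As for the speed of attitude maneuvers, Bilimoria and Wie [9] showed that eigenaxis rotation is generally not time-optimal under per-axis torque bounds. Minimum-time problems on the rotation group with other control sets are analyzed in [10]–[12]. However, a minimum-time maneuver need not have a small error along the way (Remark 1). It is also not evident that early and late errors can be minimized together.

The contributions of this paper are as follows. They concern a fixed target, equal rate limits and an envelope common to the three components.

1. For the kinematic model, we find the least envelope achievable from every initial attitude (Theorem 1). One maneuver is therefore worst-case optimal at all times and all accuracies simultaneously. The key step is a factorization of unit quaternions (Lemma 2).
2. For the same model, we give an exact criterion for controlled invariance of a locally Lipschitz envelope (Theorem 2), and we find when invariance is conservative (Corollary 2).
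3. For motion from rest with a torque margin and exact measurements, we bound the delay caused by input saturation (Theorem 3).

To the best of our knowledge, the characterizations in Theorems 1 and 2 are new. The maximum principle [13], Nagumo-type boundary conditions [14] and relay control [15] are classical tools in the proofs.

*Notations.* A quaternion is written $q=q_0+q_v$, where $q_v=q_1\mathbf i+q_2\mathbf j+q_3\mathbf k$ is identified with a vector of $\mathbb R^3$. Its conjugate is $\bar q$, its Euclidean length is $|q|$, and $\operatorname{Re}q=q_0$. For a unit vector $u$, $e^{\theta u}=\cos\theta+u\sin\theta$. We write $z_+=\max(z,0)$ and use the seminorm
$$N(q)=\max(|q_1|,|q_2|,|q_3|).$$
For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

## II. PRELIMINARIES

We first collect three lemmas on unit quaternions.

**Lemma 1.** Let $0<\sigma\le\pi/2$, and let $x$ be a unit quaternion with $N(x)\le\sin\sigma/\sqrt3$. Then $x=\pm e^{\theta u}$ with $0\le\theta\le\sigma$, and for $\lambda\in[0,1]$,
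$$\|\theta u\|_\infty\le\frac{\sigma}{\sqrt3},\qquad \frac{\sin\lambda\theta}{\sin\theta}\le\frac{\sin\lambda\sigma}{\sin\sigma},\qquad N(e^{\lambda\theta u})\le\frac{\sin\lambda\sigma}{\sqrt3}.\tag{1}$$
Ratios at $\theta=0$ are understood as limits.

*Proof.* Choose $\theta\in[0,\pi/2]$. Then $\sin\theta=|x_v|\le\sqrt3N(x)\le\sin\sigma$. The function $\theta/\sin\theta$ is increasing, which gives the first inequality. The second holds because $z\cot z$ is decreasing, so the logarithmic derivative of $\sin\lambda\theta/\sin\theta$ is nonnegative for $\lambda>0$. Multiplying the second by $N(x)$ gives the third. ∎

**Lemma 2 (Factorization).** Every unit quaternion is a product $q=xy$ of unit quaternions with $N(x)\le1/2$ and $N(y)\le1/2$.

Products of other quaternion sets, such as spherical caps, are studied in [16]. Explicit factors for Lemma 2 are given in Appendix A.

**Lemma 3 (Separation).** Let $W=[-1/\sqrt3,1/\sqrt3]^3$. If $dg/ds=gw$ and $g(0)=1$, with measurable $w(s)\in W$, then $g_0(s)>|g_1(s)|$ for $0\le s<\pi/3$.

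The proof is given in Appendix B.

## III. PROBLEM FORMULATION

### A. System Modeling

For a fixed target, the model of [3] becomes
$$\dot q=\tfrac12\,q\,\omega,\tag{2}$$
$$J(t)\dot\omega=-\omega\times J(t)\omega+\tau+d_e.\tag{3}$$
Here $q$ is the unit error quaternion, $\omega$ the body rate, $J$ the inertia, $\tau$ the torque and $d_e$ the disturbance. The vector part of (2) is $\dot q_v=\frac12(q_0\omega+q_v\times\omega)$. The target is $q=\pm1$.

The dynamics (3) and the following assumption are used only in Theorem 3.

**Assumption 1 (Bounded Uncertainty).** The unknown matrix $J(t)$ is symmetric, positive definite and locally Lipschitz, with $\|J(t)\|_\infty\le J_m$. The disturbance is measurable, with $\|d_e(t)\|_\infty\le D$.

### B. Constraint Description

The rate limit, the input saturation and the performance constraint are, respectively,
$$\|\omega(t)\|_\infty\le\Omega,\qquad \|\tau(t)\|_\infty\le U,\qquad N(q(t))\le\rho(t).\tag{4}$$
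A solution of (2) is an *admissible motion* if $\omega$ is measurable and satisfies the rate limit. Every closed loop that respects this limit produces an admissible motion. Lower bounds for admissible motions therefore apply to all such controllers.

**Definition 1.** For $0<r\le1$, an envelope $\rho:[0,\infty)\to[0,\infty)$ is *$r$-compatible* if from every $q(0)$ with $N(q(0))\le r$ there is an admissible motion with $N(q(t))\le\rho(t)$ for all $t\ge0$. It is *globally compatible* if this holds for $r=1$.

**Definition 2.** An envelope is *invariant* if, for every $t_0\ge0$ and every $q(t_0)$ with $N(q(t_0))\le\rho(t_0)$, some admissible motion satisfies $N(q(t))\le\rho(t)$ for all $t\ge t_0$.

Invariance is what a barrier argument establishes when it applies to all states of a preassigned envelope.

### C. Control Objective

The objective is to characterize the globally compatible envelopes and the invariant envelopes, and to construct motions that attain the resulting limits.

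## IV. LEAST ENVELOPE AND MANEUVER DESIGN

### A. Motivation

Consider the half-turn $q(0)=\mathbf i$. Rotating about the first axis at full rate gives $N(q(t))=\cos(\Omega t/2)$ and takes time $\pi/\Omega$. This leaves two axes idle. On the other hand,
$$\mathbf i=\frac{1+\mathbf i+\mathbf j-\mathbf k}{2}\cdot\frac{1+\mathbf i+\mathbf j+\mathbf k}{2}.$$
The error can thus be removed by two $120^\circ$ rotations at the rates $-\Omega(1,1,1)$ and $-\Omega(1,1,-1)$. We will show that the error profile of this maneuver cannot be improved, and that it can be met from every other attitude.

### B. Performance Function Design

Define
$$\kappa=\frac{\sqrt3\,\Omega}{2},\qquad T=\frac{2\pi}{3\kappa}=\frac{4\pi}{3\sqrt3\,\Omega},$$
$$E(t)=\begin{cases}\cos\kappa t,&0\le t\le T/2,\\[2pt] \dfrac{1}{\sqrt3}\sin\big(\kappa(T-t)\big),&T/2\le t\le T,\\[4pt] 0,&t\ge T.\end{cases}\tag{5}$$
The function $E$ is continuous and nonincreasing, with $E(T/2)=1/2$. Note that every admissible motion has $|\dot q|\le\kappa$.

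### C. Two-Leg Maneuver

For $x$ and $\sigma$ as in Lemma 1, the constant rate $\omega=-2\kappa\theta u/\sigma$ is admissible. It takes $q(0)=x$ to the target in time $\sigma/\kappa$, with
$$N(q(t))\le\frac{\sin(\sigma-\kappa t)}{\sqrt3},\qquad 0\le t\le\sigma/\kappa.\tag{6}$$

For an arbitrary initial attitude, factor $q(0)=xy$ by Lemma 2. Write $y=\pm e^{\theta_1u_1}$ and $x=\pm e^{\theta_2u_2}$ by Lemma 1 with $\sigma=\pi/3$. The *two-leg maneuver* applies
$$\omega^{(1)}=-\frac{4\theta_1u_1}{T}\ \text{ on }[0,T/2),\qquad \omega^{(2)}=-\frac{4\theta_2u_2}{T}\ \text{ on }[T/2,T),\tag{7}$$
and $\omega=0$ afterwards. Both rates are admissible by (1).

### D. Torque-Limited Implementation

Choose an acceleration $a_0>0$ and put $\Delta=\Omega/a_0$. Let $\phi(t)$ be the length of $[t-\Delta,t]\cap[0,T/2]$ divided by $\Delta$. The reference rate and the torque are
$$\omega_r(t)=\phi(t)\,\omega^{(1)}+\phi(t-T/2-\Delta)\,\omega^{(2)},\qquad \tau=-U\operatorname{sgn}(\omega-\omega_r).\tag{8}$$
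The sign acts componentwise, and solutions are understood in the sense of Filippov [15]. The law uses exact values of $q(0)$ and $\omega(t)$, but uses neither $J$ nor $d_e$.

## V. PERFORMANCE ANALYSIS

### A. Main Theorem

**Theorem 1.** Consider (2) under the limit $\|\omega\|_\infty\le\Omega$.

(a) From every initial attitude, the maneuver (7) satisfies $N(q(t))\le E(t)$ for all $t\ge0$.

(b) From $q(0)=\mathbf i$, every admissible motion satisfies $N(q(t))\ge E(t)$ for all $t\ge0$.

Consequently, $\rho$ is globally compatible if and only if $\rho(t)\ge E(t)$ for all $t$. For the strict constraint $N(q(t))<\rho(t)$ used in [3], the condition is $\rho(t)>E(t)$ for all $t$.

**Corollary 1.** In the setting of Theorem 1:

(a) *Least modification.* Let $\rho_n$ be a nominal envelope. If an admissible motion from $\mathbf i$ satisfies $|q_\ell|\le\rho_n+\Delta\rho_\ell$ for $\ell=1,2,3$, then
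$$\max_\ell\Delta\rho_\ell(t)\ge E(t)-\rho_n(t)\quad\text{for all }t.$$
The modification $(E-\rho_n)_+$ suffices for every initial attitude.

(b) *Settling time.* The least worst-case time to reach and keep $N(q)\le\varepsilon$ is $\kappa^{-1}\arccos\varepsilon$ for $1/2\le\varepsilon\le1$, and $T-\kappa^{-1}\arcsin(\sqrt3\varepsilon)$ for $0\le\varepsilon\le1/2$. The maneuver (7) attains all these times.

(c) *Axis-by-axis tests are insufficient.* Let $G(t)=\cos\kappa t$ for $t\le3T/4$, and $G(t)=0$ afterwards. From every attitude, any one chosen component can be kept within $\pm G$. However, $G$ is not globally compatible.

The proofs are given in Appendix C.

**Remark 1.** Minimum time does not imply the bound $E$. From $\mathbf i$, hold the rates $\Omega(1,1,-1)$, $\Omega(1,1,1)$ and $\Omega(1,-1,1)$ for $T/4$, $T/2$ and $T/4$. Direct multiplication gives $q(T)=-1$, so the maneuver is time-optimal. Yet $q(T/2)=(-2+2\mathbf i+\mathbf k)/3$ has error $2/3>E(T/2)$.

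**Remark 2.** The lower bound persists near $\mathbf i$. Two solutions of (2) with the same rate stay at constant distance, so every admissible motion satisfies $N(q(t))\ge E(t)-|q(0)-\mathbf i|$.

### B. Limit of Barrier-Based Designs

Define
$$\mu(y)=\begin{cases}\sqrt{1-3y^2},&0\le y\le1/\sqrt3,\\ \sqrt{1/2-y^2},&1/\sqrt3<y\le1/\sqrt2,\\ \sqrt{1-y^2},&1/\sqrt2<y\le1,\end{cases}\qquad \Phi(y)=\int_0^y\frac{d\eta}{\mu(\eta)}.$$

**Theorem 2.** For (2) under the limit $\|\omega\|_\infty\le\Omega$, a locally Lipschitz envelope $\rho:[0,\infty)\to[0,1]$ is invariant if and only if
$$\dot\rho(t)\ge-\frac\Omega2\,\mu(\rho(t))\quad\text{for almost every }t.\tag{9}$$

**Corollary 2.** Among these invariant envelopes with $\rho(0)=r\in(0,1]$, the least is
$$F_r(t)=\Phi^{-1}\big((\Phi(r)-\Omega t/2)_+\big).$$
It is also the least $r$-compatible envelope if and only if $r\le1/\sqrt3$. For $r=1$ it first vanishes at
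$$T_B=\frac2\Omega\Big(\frac{\pi}{2\sqrt3}+\arcsin\frac1{\sqrt3}+\frac\pi4\Big)\approx1.91\,T.$$

The proofs are given in Appendix D.

**Remark 3.** The CPC detector [3] signals a contradiction when $\beta_\ell=\dot{\mathcal D}_\ell+\alpha\mathcal D_\ell$ is negative, where $\mathcal D_\ell=\rho_n^2-q_\ell^2$ and $\alpha>0$. Whenever $\rho_n$ violates (9), Appendix D exhibits a boundary attitude at which every admissible rate makes some $\beta_\ell$ negative. The envelope may still be globally compatible, because a suitable maneuver avoids such attitudes.

### C. Effect of Input Saturation and Uncertainty

**Theorem 3.** Consider (2) and (3) with $\omega(0)=0$.

(a) Suppose that Assumption 1 holds and $J_m(a_0+2\Omega^2)+D<U$. From every initial attitude, the law (8) respects the rate and torque limits and gives
$$N(q(t))\le E\big((t-2\Omega/a_0)_+\big),\qquad t\ge0.$$

(b) Every motion from $q(0)=\mathbf i$ with $\|\omega\|_\infty\le\Omega$ and $\|\dot\omega\|_\infty\le a_1$, where $a_1>0$, satisfies
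$$N(q(t))\ge E\big(t-\Omega/(2a_1)\big),\qquad t\ge\Omega/a_1.$$

The proof is given in Appendix E.

### D. Parameter Selection

Consider the usual nominal envelope $\rho_n(t)=(\rho_0-\rho_\infty)e^{-\gamma t}+\rho_\infty$, with $\gamma>0$, $\rho_0\le1$ and $0<\rho_\infty<\min(\rho_0,1/\sqrt3)$. Since $\mu(y)\to0$ as $y$ increases to $1/\sqrt3$, Theorem 2 shows that $\rho_n$ is invariant exactly when
$$\rho_0<\frac1{\sqrt3}\qquad\text{and}\qquad \gamma\le\frac{\Omega\sqrt{1-3\rho_0^2}}{2(\rho_0-\rho_\infty)}.$$
The choice $\rho_0=1$ made in [3] is therefore never invariant. It is also never globally compatible, because $\dot\rho_n(0)<0=\dot E(0)$. Some modification is thus necessary for every $\Omega$, and $\max(\rho_n,E)$ is the tightest widening that works for all attitudes.

## VI. NUMERICAL EVALUATION AND ANALYSIS

The table evaluates the formulas above, for a fixed target, at the three rate limits used in [3]. The nominal envelope is also taken from [3]: $\rho_0=1$, $\rho_\infty=0.005$ and $\gamma=0.08$. No simulation is involved.

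| $\Omega$ (rad/s) | Least recovery time $T$ | Single-axis time $\pi/\Omega$ | Invariant-envelope time $T_B$ | Least worst-case peak modification |
|---|---|---|---|---|
| 0.0175 | 138.2 s | 179.5 s | 263.7 s | 0.80 |
| 0.0262 | 92.3 s | 119.9 s | 176.2 s | 0.70 |
| 0.0873 | 27.7 s | 36.0 s | 52.9 s | 0.29 |

At $\Omega=0.0262$ rad/s, no redesign of the CPC detector or modification dynamics can bring the worst-case peak widening below $0.70$. The worst-case recovery can be about $23\%$ shorter than a single-axis half-turn, and no shorter.

For the same rate limit, take $U=0.05$ N·m, $J_m=3.5$ kg·m² and $D=0.02$ N·m. Then $a_0=0.007$ rad/s² satisfies the margin in Theorem 3, and the law (8) reaches the target from any attitude at rest within $99.8$ s.

## VII. CONCLUSION

This paper has characterized the performance envelopes that attitude kinematics can meet from all initial attitudes, for a fixed target, equal per-axis rate limits and a common envelope. They are exactly the functions lying above (5), and two constant-rate rotations suffice to meet them. Invariant envelopes obey a different criterion, which is conservative precisely above the initial level $1/\sqrt3$. We have not characterized $r$-compatibility for $1/\sqrt3<r<1$, nor treated moving targets, unequal rate limits or measurement noise.

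## VIII. APPENDIX

### A. Proof of Lemma 2

The existence of the factorization is preserved by $q\mapsto-q$, by $q\mapsto\bar q$, and by conjugation with a rotation of the cube. The last two operations generate all signed permutations of $q_v$. We may therefore assume
$$q=a+b\mathbf i+c\mathbf j+d\mathbf k,\qquad a\ge0,\quad b\ge c\ge d\ge0.$$
If $b=0$, take $x=y=1$. Assume $b>0$.

It suffices to find a quaternion $X$ with $|X|\ge2$ such that $X$ and $Y=\bar Xq$ satisfy $N(X),N(Y)\le1$. Then $x=X/|X|$ and $y=Y/|X|$ are the required factors. In components,
$$\begin{aligned}Y_1&=bX_0-aX_1-dX_2+cX_3,\\ Y_2&=cX_0+dX_1-aX_2-bX_3,\\ Y_3&=dX_0-cX_1+bX_2-aX_3.\end{aligned}\tag{10}$$
Put
$$A=(1+a)(b-c)+d(b+c),\qquad P=b^2+c^2,$$
$$B=(1+c)(b+d)-a(b-d),\qquad Q=b^2+d^2.$$

**Case 1: $A\le P$.** Take $X_1=X_2=1$ and
$$X_0=\frac{(1+a)(b+c)+d(b-c)}{P},\qquad X_3=\frac{d(b+c)-(1+a)(b-c)}{P}.$$
Using $|q|=1$ in (10) gives $Y_v=(1,1,A/P)$. Moreover, $|X_3|\le A/P\le1$ and
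$$|X|^2=2+2\,\frac{(1+a)^2+d^2}{P}\ge4.$$

**Case 2: $B\le Q$.** Take $X_1=1$, $X_3=-1$ and
$$X_0=\frac{(1+c)(b+d)+a(b-d)}{Q},\qquad X_2=\frac{(1+c)(b-d)-a(b+d)}{Q}.$$
Now (10) gives $Y_v=(1,B/Q,1)$. We have
$$B-QX_2=2d(1+c+a)\ge0,\qquad B+QX_2=2b(1+c-a)\ge0.$$
Hence $|X_2|\le B/Q\le1$. Also,
$$|X|^2=2+2\,\frac{(1+c)^2+a^2}{Q}\ge4.$$

**Case 3: $A>P$ and $B>Q$.** Take $Y_v=(1,1,1)$, $Y_0=(1+a+c-d)/b\ge1$ and $X=q\bar Y$. Then $Y=\bar Xq$ and $|X|=|Y|\ge2$, with
$$X_1=1,\qquad X_2=cY_0-a+b-d,\qquad X_3=dY_0-a-b+c.$$
Clearly $X_2\ge-a\ge-1$. Expansion gives
$$b(1-X_2)=A-P>0,\qquad b(1+X_3)=B-Q>0.$$
Finally, since $1+a\ge b\ge c$,
$$b(1-X_3)=(1+a)(b-d)+b^2+d^2-c(b+d)\ge(b-d)^2\ge0.$$
Thus $N(X)\le1$, which completes the proof. ∎

### B. Proof of Lemma 3

We classify the extremals of the maximum principle, as is done for other control sets in [10], [12]. A convexity estimate for repeated windings, similar in spirit to (14), also appears in [12].

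Let $p=(1+\mathbf i)/\sqrt2$, and let $Rv=pvp^{-1}$ be the quarter-turn about the first axis. Conjugation by $\mathbf j$ preserves $W$ and reverses the sign of $g_1$. It therefore suffices to prove that $\operatorname{Re}(pg)=(g_0-g_1)/\sqrt2$ is positive for $s<\pi/3$.

**Step 1: An extremal problem.** Suppose the claim fails. Since $W$ is compact and convex, the solutions on $[0,\pi/3]$ form a compact set in the uniform norm (Filippov's theorem [13]). Hence there is a least $S\in(0,\pi/3)$ at which some solution has $\operatorname{Re}(pg(S))=0$. This solution minimizes $\operatorname{Re}(pg(S))$, since a negative value would force an earlier zero.

Define $M(s)=g(s)^{-1}g(S)\,p\,g(s)$. It has zero real part and unit length, and
$$M'=2M\times w,\qquad M(S)=RM(0).\tag{11}$$
For any control $v$ with values in $W$, the derivative of $\operatorname{Re}(pg(S))$ in the direction $v-w$ is $-\int_0^S\langle M,v-w\rangle\,ds$. It must be nonnegative. Thus, almost everywhere,
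$$w_\ell=\operatorname{sgn}(M_\ell)/\sqrt3\quad\text{whenever }M_\ell\ne0.\tag{12}$$
Since $M_\ell'=0$ almost everywhere on $\{M_\ell=0\}$, we obtain $\frac{d}{ds}\|M\|_1=\sqrt3\langle w,M'\rangle=0$. So $h=\|M\|_1\ge1$ is constant. We exclude every value of $h$.

**Step 2: $h=1$ or $h>\sqrt2$.** If $h=1$, then $M$ is a constant signed coordinate vector. By (11), $M=\pm\mathbf i$ and $w$ is parallel to $M$, so $w=\pm\mathbf i/\sqrt3$. Then $\operatorname{Re}(pg(S))=\cos(\pi/4\pm S/\sqrt3)>0$, a contradiction.

If $h>\sqrt2$, no coordinate of $M$ can vanish, so $M$ stays in one open octant. This contradicts (11), because $R$ moves every open octant.

**Step 3: $h=\sqrt2$.** The level set consists of eight circles, one in each closed octant and centered on its diagonal. The twelve signed permutations of $(1,1,0)/\sqrt2$ cut them into 24 open arcs of angle $2\pi/3$, each inside an open octant. By (11) and (12), $M$ moves along an open arc in a fixed direction at angular rate $2$. A full arc therefore takes time $\pi/3$.

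The rotation $R$ permutes these directed arcs, and it fixes no arc and no endpoint. If $M(0)$ is an endpoint, reaching $RM(0)$ requires a full arc. Otherwise, let $M(0)$ lie at travel time $\sigma$ from the start of its arc. The motion must finish that arc and then spend time $\sigma$ on the image arc. In both situations $S\ge\pi/3$, a contradiction.

**Step 4: $1<h<\sqrt2$.** If the absolute coordinates of $M$ were $x,x,z$ with $z\le x$, then $h^2=2+4xz-z^2\ge2$. Hence one coordinate is strictly largest in absolute value. Its index and its sign $\epsilon=\pm1$ stay fixed, and (11) forces the index to be $1$.

Write $M=(\epsilon\cos\vartheta,\ \sin\vartheta\cos\varphi,\ \sin\vartheta\sin\varphi)$ with $0<\vartheta<\pi/2$. Put $C=|\cos\varphi|+|\sin\varphi|$. Dominance of $M_1$ gives
$$\tan\vartheta<\frac{1}{\max(|\cos\varphi|,|\sin\varphi|)}\le C.$$
In this range $h=\cos\vartheta+C\sin\vartheta$ is strictly increasing in $\vartheta$, so $\varphi$ determines $M$. By (11) and (12),
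$$(M_2^2+M_3^2)\,\varphi'=\frac{2\epsilon}{\sqrt3}\sum_{\ell=2,3}|M_\ell|\big(|M_1|-|M_\ell|\big).$$
Thus $\epsilon\varphi'$ is a positive, continuous, $\pi/2$-periodic function of $\varphi$.

Let $\lambda$ be the time in which $\varphi$ changes by $\epsilon\pi/2$. Then $M(s+\lambda)=R^\epsilon M(s)$. The control switches once in each such period, and $w(s+\lambda)=R^\epsilon w(s)$. By (11), $S=m\lambda$ for a positive integer $m$ with $\epsilon m\equiv1\pmod4$. Since $g(s+\lambda)=g(\lambda)p^\epsilon g(s)p^{-\epsilon}$ and $p^4=-1$,
$$g(S)\,p=\big(g(\lambda)p^\epsilon\big)^m p^{1-\epsilon m}=\pm\big(g(\lambda)p^\epsilon\big)^m.\tag{13}$$

Let $n$ be the first control value, a unit vector with $n_1=\epsilon/\sqrt3$. Let $\sigma\in(0,\lambda]$ be the first switching time. Then $g(\lambda)p^\epsilon=e^{\sigma n}p^\epsilon e^{(\lambda-\sigma)n}$, whose real part is
$$\operatorname{Re}(p^\epsilon e^{\lambda n})=\sqrt{2/3}\,\cos(\lambda+\pi/6)=:\cos\psi(\lambda).$$
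On $[0,\pi/3]$, the function $\psi$ increases from $\pi/4$ to $\pi/2$. It is convex there, because $(\psi')^2=1-1/(3\sin^2\psi)$ is increasing. Therefore $\psi(\lambda)-\pi/4\le3\lambda/4$, and
$$0<m\psi(\lambda)-\frac{m\pi}4\le\frac{3S}4<\frac\pi4.\tag{14}$$
As $m$ is odd, (14) gives $\cos(m\psi(\lambda))\ne0$. By (13), this contradicts $\operatorname{Re}(pg(S))=0$. ∎

### C. Proof of Theorem 1 and Corollary 1

**Upper bound.** On the first leg put $\lambda=2t/T$, so that $\lambda\pi/3=\kappa t$. Since $q(0)e^{-\theta_1u_1}=\pm x$,
$$q(t)=q(0)e^{-\lambda\theta_1u_1}=\frac{\sin((1-\lambda)\theta_1)}{\sin\theta_1}\,q(0)\pm\frac{\sin\lambda\theta_1}{\sin\theta_1}\,x.$$
Using $N(q(0))\le1$, $N(x)\le1/2$ and (1), we obtain
$$N(q(t))\le\frac2{\sqrt3}\Big[\sin\Big(\frac\pi3-\kappa t\Big)+\frac12\sin\kappa t\Big]=\cos\kappa t.$$
The second leg starts at $\pm x$, and (6) with $\sigma=\pi/3$ gives the second line of (5). This proves (a).

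**Lower bound.** Write $q(t)=\mathbf i\,g(\kappa t)$. Then $g$ is as in Lemma 3, with $w=\omega/(\sqrt3\Omega)$.

First, the target cannot be reached before $T$. Otherwise $g(S)=\pm\mathbf i$ for some $S<2\pi/3$. The reversed path $\tilde g(s)=g(S)^{-1}g(S-s)$ also satisfies the hypotheses of Lemma 3, because $W=-W$. At $s=S/2$ we have $|\tilde g_0|=|g_1|$ and $|\tilde g_1|=|g_0|$. Lemma 3 then gives both $|g_0|>|g_1|$ and $|g_1|>|g_0|$, which is impossible.

For $t\le T/2$, the bound $|dg/ds|\le1$ gives
$$N(q(t))\ge q_1(t)=g_0(\kappa t)\ge\cos\kappa t.$$
For $T/2<t<T$, suppose that $N(q(t))<E(t)$. Then $N(q(t))\le\sin\sigma/\sqrt3$ for some $0<\sigma<\kappa(T-t)$. By (6), the motion can be continued so as to reach the target at time $t+\sigma/\kappa<T$, a contradiction. For $t\ge T$ there is nothing to prove. This establishes (b), and the characterization follows from (a) and (b).

**Corollary 1.** Parts (a) and (b) follow from the two bounds and from inverting (5).

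For part (c), take the first component and let $n=\pm(1,1,1)/\sqrt3$. The admissible rate $\omega=2\kappa n$ gives
$$q_1(t)=q_1(0)\cos\kappa t+(q(0)n)_1\sin\kappa t.$$
Choose the sign of $n$ so that the two coefficients have nonpositive product. Then $|q_1(t)|\le\cos\kappa t$ until $q_1$ first vanishes, which happens by time $\pi/(2\kappa)=3T/4$. Stop the motion there. The other components are treated in the same way. Since $G(3T/4)=0<E(3T/4)$, the envelope $G$ is not globally compatible. ∎

### D. Proof of Theorem 2 and Corollary 2

Rescale time so that $\Omega=2$, and put $w=\omega/2$. Then $\dot q=qw$ with $\|w\|_\infty\le1$, and $\kappa=\sqrt3$. On its three ranges, $\Phi(y)$ equals, up to additive constants,
$$\frac{\arcsin(\sqrt3y)}{\sqrt3},\qquad \arcsin(\sqrt2y),\qquad \arcsin y.\tag{15}$$

**Necessity.** Let $\rho$ be differentiable at $t_0$, and put $y=\rho(t_0)$ and $\mu=\mu(y)$. Choose a unit quaternion $q^*=(q_0,q_1,q_2,q_3)$ and a linear form $L\le N$ as follows.

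| Range of $y$ | $q^*$ | $L(q)$ | $L(q^*w)$ |
|---|---|---|---|
| $[0,1/\sqrt3]$ | $(\mu,y,y,y)$ | $(q_1+q_2+q_3)/3$ | $\mu(w_1+w_2+w_3)/3$ |
| $(1/\sqrt3,1/\sqrt2]$ | $(\mu,y,y,\mu)$ | $(q_1+q_2)/2$ | $\mu w_1$ |
| $(1/\sqrt2,1]$ | $(\mu,y,0,0)$ | $q_1$ | $\mu w_1$ |

In each row, $L(q^*)=N(q^*)=y$ and $L(q^*w)\ge-\mu$. A motion from $q(t_0)=q^*$ that stays in the envelope therefore gives
$$\rho(t_0+t)\ge L(q(t_0+t))\ge y-\mu t-O(t^2).$$
This yields (9).

**Sufficiency.** We first show that from any $q$ with $y=N(q)>0$, some constant admissible $w$ gives
$$\Phi(N(q(t)))\le\Phi(y)-t\quad\text{for all small }t\ge0.\tag{16}$$
After conjugating by a rotation of the cube, assume that $q_1=y\ge q_2\ge|q_3|$.

- If $y\le1/\sqrt3$, use (6) with $\sigma=\arcsin(\sqrt3y)$.

- If $1/\sqrt3<y\le1/\sqrt2$, then $|q_3|\le1/\sqrt3<y$. Put $m=\sqrt{(q_0^2+q_3^2)/2}\ge\mu(y)$. There is a unit vector $w=(w_1,w_2,0)$ with
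$$q_0w_1-q_3w_2=q_3w_1+q_0w_2=-m.$$
Then $q_\ell(t)=q_\ell\cos t-m\sin t$ for $\ell=1,2$. For small $t$,
$$N(q(t))\le y\cos t-\mu(y)\sin t=\frac{\sin(\arcsin(\sqrt2y)-t)}{\sqrt2}.$$

- If $y>1/\sqrt2$, then $q_1$ is strictly the largest component. The vector $(q_0,-q_3,q_2)$ has length $\mu(y)$. Choose a unit vector $w$ whose inner product with it is $-\mu(y)$. For small $t$, $N(q(t))=\sin(\arcsin y-t)$.

By (15), each case gives (16).

Now take, by Zorn's lemma, a maximal admissible motion satisfying
$$\Phi(N(q(t)))\le\big(\Phi(N(q(t_0)))-(t-t_0)\big)_+.\tag{17}$$
If its time interval were bounded, Lipschitz continuity would extend it to the endpoint. It could then be continued by (16), or by resting at the target. Hence (17) holds for all $t\ge t_0$.

On the other hand, (9) gives $\dot\rho/(\mu(\rho)+\delta)\ge-1$ for every $\delta>0$. Integrating, changing variables and letting $\delta\to0$ yields
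$$\Phi(\rho(t))\ge\big(\Phi(\rho(t_0))-(t-t_0)\big)_+.\tag{18}$$
As $\Phi$ is strictly increasing, (17) and (18) prove invariance.

**Corollary 2.** The function $F_r$ is Lipschitz and satisfies (9). By (18), it lies below every invariant envelope of Theorem 2 with $\rho(0)=r$. Being invariant, it is $r$-compatible. The value of $T_B$ follows from (15).

For $r\le1/\sqrt3$, start at $(\sqrt{1-3r^2},r,r,r)$. Its spherical distance to $\{\pm1\}$ is $\arcsin(\sqrt3r)$, and this distance decreases at rate at most $\sqrt3$. Therefore $N(q(t))\ge|q_v(t)|/\sqrt3\ge F_r(t)$ for every admissible motion. So $F_r$ is the least $r$-compatible envelope.

For $r>1/\sqrt3$, write an attitude with $N(q)\le r$ as $\pm e^{\theta u}$ with $0\le\theta\le\pi/2$. Then $\|\theta u\|_\infty=N(q)\,\theta/\sin\theta\le\pi r/2$. Eigenaxis rotation thus reaches the target by time $\pi r/2$ without increasing $N$, so some $r$-compatible envelope vanishes at that time.

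It remains to check that $\Phi(r)>\pi r/2$. Equality holds at $1/\sqrt3$, and $\Phi'\ge\sqrt6>\pi/2$ on the middle range. On the last range, $\Phi(1/\sqrt2)>1.52$ and $\Phi'\ge\sqrt2$ give $\Phi(r)>0.52+\sqrt2\,r>\pi r/2$. Hence $F_r$ is not the least $r$-compatible envelope. ∎

### E. Proof of Theorem 3

**Part (a).** The function $\phi$ is supported on $[0,T/2+\Delta]$, with $0\le\phi\le1$, $|\dot\phi|\le1/\Delta$ and $\int\phi=T/2$. Therefore $\|\omega_r\|_\infty\le\Omega$ and $\|\dot\omega_r\|_\infty\le a_0$.

Filippov solutions exist locally, since the right-hand side is measurable and locally bounded [15]. Let $z=\omega-\omega_r$ and $V=z^{\mathrm T}Jz/2$. Using $\|\omega\times J\omega\|_\infty\le2J_m\|\omega\|_\infty^2$, every solution satisfies, almost everywhere,
$$\dot V\le-\|z\|_1\Big[U-D-J_ma_0-2J_m(\Omega+\|z\|_\infty)^2-\tfrac12\|\dot J\|_\infty\|z\|_\infty\Big].$$
On any bounded time interval, the bracket is positive for sufficiently small $z$. Since $V(0)=0$, it follows that $z\equiv0$ and that the solution exists for all time.

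The attitude therefore follows the path of (7) with the clock
$$\sigma(t)=\int_0^t\big[\phi(v)+\phi(v-T/2-\Delta)\big]\,dv.$$
Because $\int_0^t\phi\ge\min((t-\Delta)_+,T/2)$, we have $\sigma(t)\ge\min((t-2\Delta)_+,T)$. Theorem 1(a) and the monotonicity of $E$ give the stated bound.

**Part (b).** Put $\sigma(t)=\int_0^t\min(1,a_1v/\Omega)\,dv$. Then $\|\omega(t)\|_\infty\le\Omega\dot\sigma(t)$, so the motion is still admissible when reparametrized by $\sigma$. Theorem 1(b) gives $N(q(t))\ge E(\sigma(t))$. For $t\ge\Omega/a_1$ we have $\sigma(t)=t-\Omega/(2a_1)$, which completes the proof. ∎
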